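\documentclass[a4paper,10pt]{scrartcl}
\usepackage[british]{babel}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vn}[1]{\| #1 \|}
\newcommand{\st}{\quad\text{s.t.}\quad}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\QP}{\mathrm{QP}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tent}{tent}
\setlist[enumerate]{label=(\alph*)}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bfseries The Computational Complexity of One Step of the Scholtes-type Regularization for Cardinality Constrained Optimization Problems\par}
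\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Scholtes-type regularization replaces a cardinality constrained problem by a sequence of nonlinear programs, whose KKT points are known to exist and to converge under suitable assumptions.
We ask whether these points can be computed efficiently when the objective function is a uniformly convex quadratic.
Without further constraints, computing an approximate KKT point is CLS-complete and approximating any local minimum is NP-hard, even if only one nonzero component is allowed and the Hessian is almost the identity.
Near a given local minimum satisfying CC-LICQ, both tasks take polynomial time once the regularization parameter is small.
Under CC-MFCQ, which is the assumption of the convergence theory, small parameters do not help: we construct projection problems with a known unique solution whose regularized programs are CLS-hard for all small parameters simultaneously.
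\end{abstract}

\section{Introduction}

This article concerns the cost of one step of a regularization method for the cardinality constrained problem
\begin{equation}\label{eq:cc}
\min_{x\in\R^n}\ f(x)\st x\in X,\quad \vn{x}_0\le\kappa,
\end{equation}
where $X=\{x\mid g(x)\le0,\ h(x)=0\}$ and $\vn{x}_0$ counts the nonzero components of $x$.
Best subset regression and sparse portfolio selection are of this type, and the problem is NP-hard in general \cite{B96}.

To make \eqref{eq:cc} accessible to nonlinear programming solvers, it is rewritten in \cite{BKS,FMPSW} with an auxiliary variable $y$ and the constraints $x_iy_i=0$.
Relaxing these in the manner of Scholtes \cite{Sch} gives
\begin{equation}\label{eq:nlp}
\NLP(t):\qquad
\begin{aligned}[t]
\min_{x,y}\ f(x)\st& x\in X,\quad 0\le y\le e,\quad e^Ty\ge n-\kappa,\\
&-te\le x\circ y\le te.
\end{aligned}
\end{equation}
The regularization method computes KKT points of $\NLP(t)$ for parameters $t\downarrow0$.

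The limiting behaviour of this method has been studied in detail.
By \cite{BBCS}, limits of such KKT points are S-stationary under the tailored constraint qualification CC-MFCQ.
Bucher and Schwartz \cite[Theorems 4.3 and 4.5]{BS} showed that the required points exist.
Near a strict local minimum $x^*$ of \eqref{eq:cc} satisfying CC-MFCQ, the program $\NLP(t)$ has a local minimum for all small $t$, this local minimum is a KKT point, and under a second order condition the nearby KKT points converge to $x^*$ in the $x$-component.
Later work treats saddle points of a perturbed reformulation \cite{LS2} and more general regularization functions \cite{Bro}.

The existence proof in \cite{BS} is a compactness argument, and we ask whether the points it provides can be found efficiently.
To our knowledge this has not been investigated, although the method rests on the expectation that finding some KKT point of $\NLP(t)$ is easier than solving \eqref{eq:cc}.
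We answer the question in the most favourable setting of \cite{BS}.
The function $f$ is a uniformly convex quadratic and $g,h$ are affine, so that the second order condition holds automatically.

It turns out that the regularized programs can be much harder than the problem they approximate.
For $X=\R^n$, computing an approximate KKT point of $\NLP(t)$ is complete for the class CLS, that is, as hard as finding a stationary point of an arbitrary smooth function on a polytope.
Approximating any local minimum is NP-hard.
Both statements hold for $\kappa=1$, where \eqref{eq:cc} is solved by $n$ one-dimensional minimizations.
Since the theory in \cite{BS} is asymptotic, one may hope that the difficulty disappears for small $t$.
We prove that it does under the stronger constraint qualification CC-LICQ.
Our main result is that it does not under CC-MFCQ: there are problems satisfying all assumptions of \cite[Theorem 4.5]{BS} for which every KKT point of $\NLP(t)$, for every $t\in(0,\frac1{20}]$, reveals a solution of one and the same instance of a CLS-complete problem.

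The closest complexity results concern nonconvex quadratic programs with linear constraints.
Computing a KKT point is CLS-complete on a box \cite{FGHS2} and on a simplex \cite{GH}, and finding a local minimum is NP-hard \cite{AZ}.
Recent refinements cover bilinear objectives \cite{APY}, coefficients given in unary \cite{DFI} and Hessians with two negative eigenvalues \cite{Land}.
These results do not apply directly to \eqref{eq:nlp}, where all data we may choose are convex and the only nonconvexity is the fixed one introduced by the method.
For continuous surrogates of sparsity, hardness is known for global optimization \cite{CGWWYY}, in a setting where the sparse problem is hard as well.
Our reductions start from \cite{GH} and from an idea in \cite{AZ}.

Section \ref{sec:prelim} fixes the terminology and describes the approximate KKT points of $\NLP(t)$ in terms of $x$ alone.
Section \ref{sec:fixed} determines the complexity of $\NLP(t)$ for a given parameter.
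Section \ref{sec:small} treats small parameters, first under CC-LICQ and then under CC-MFCQ.

We write $e$ for the all-ones vector of the appropriate dimension, $e_i$ for the unit vectors, $\Id$ for the identity matrix and $\circ$ for the componentwise product.
A norm without subscript is the Euclidean or spectral norm, and $\Delta=\{z\in\R^N\mid z\ge0,\ e^Tz=1\}$.
Throughout, $f(x)=\frac12x^THx+q^Tx$ up to a constant, $H$ is symmetric positive definite, $g$ and $h$ are affine, $1\le\kappa<n$ and $0<t\le1$.
By $\sigma\in(0,1]$ we denote a rational lower bound for the eigenvalues of $H$, which can be computed in polynomial time.
All inputs and outputs of algorithms, including tolerances, are rational and encoded in binary.

\section{Constraint Qualifications and Approximate KKT Points}\label{sec:prelim}

We first recall the notions from \cite{BKS,CKS} that we need.
For a feasible point $x^*$ of \eqref{eq:cc} let $I_g(x^*)=\{j\mid g_j(x^*)=0\}$ and $I_0(x^*)=\{i\mid x_i^*=0\}$.

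\begin{definition}
Let $x^*$ be feasible for \eqref{eq:cc}, and consider vectors $(\lambda,\mu,\gamma)$ with $\supp(\lambda)\subseteq I_g(x^*)$ and $\supp(\gamma)\subseteq I_0(x^*)$.
\begin{enumerate}
\item $x^*$ is \emph{M-stationary} if $\nabla f(x^*)+Dg^T\lambda+Dh^T\mu+\gamma=0$ for such a vector with $\lambda\ge0$.
\item \emph{CC-LICQ} holds at $x^*$ if $Dg^T\lambda+Dh^T\mu+\gamma=0$ implies $(\lambda,\mu,\gamma)=0$.
\item \emph{CC-MFCQ} holds at $x^*$ if this implication is valid whenever $\lambda\ge0$.
\end{enumerate}
\end{definition}

KKT points of $\NLP(t)$ may be irrational, so a tolerance is needed.
We relax feasibility, stationarity and complementarity alike.

\begin{definition}\label{def:kkt}
Let $0\le\eps\le t/10$.
A pair $(x,y)$ is an \emph{$\eps$-KKT point} of $\NLP(t)$ if it violates no constraint by more than $\eps$ and there are multipliers $\mu,\alpha$ and $\lambda,\beta,\zeta,\nu\ge0$ with
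\begin{align}
\vn{\nabla f(x)+Dg^T\lambda+Dh^T\mu+\alpha\circ y}_\infty&\le\eps,\label{eq:kx}\\
\vn{\alpha\circ x+\beta-\zeta-\nu e}_\infty&\le\eps\label{eq:ky}
\end{align}
and
\begin{gather*}
\lambda_j>0\Rightarrow g_j(x)\ge-\eps,\qquad \alpha_i\ne0\Rightarrow|x_iy_i-t\sgn\alpha_i|\le\eps,\\
\beta_i>0\Rightarrow y_i\ge1-\eps,\qquad\zeta_i>0\Rightarrow y_i\le\eps,\qquad\nu>0\Rightarrow e^Ty\le n-\kappa+\eps.
\end{gather*}
\end{definition}

For $\eps=0$ these are the KKT conditions.
Given an $\eps$-KKT point with multipliers, we set
\[
\gamma:=\alpha\circ y,\qquad\omega:=\max_i|\gamma_i|x_i^2,\qquad\psi(a):=\max\{0,1-t/|a|\},\quad\psi(0):=0.
\]
The number $\psi(x_i)$ is the share of the budget $\kappa$ which the component $x_i$ uses.
The next lemma says that only components maximizing $|\gamma_i|x_i^2$ receive a share.

\begin{lemma}\label{lem:kkt}
Every $\eps$-KKT point of $\NLP(t)$ has the following properties.
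\begin{enumerate}
\item $\gamma_ix_i\ge0$ for all $i$, and $\gamma_i=0$ unless $|x_i|\ge t-2\eps$.
\item $\sum_i\psi(x_i)\le\kappa+2n\eps/t$.
\end{enumerate}
If $\eps\vn{x}_\infty\le t/2$, then moreover:
\begin{enumerate}[resume]
\item $|x_j|>t+3\eps$ implies $|\gamma_j|x_j^2\ge(1-2\eps/t)\,\omega-3\eps$.
\item $\omega>6\eps$ implies $|y_i-1+\psi(x_i)|\le\eps/t$ for all $i$ and $\sum_i\psi(x_i)\ge\kappa-2n\eps/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\alpha_i\ne0$, then $x_iy_i$ has the sign of $\alpha_i$, and $|x_i|\ge(t-\eps)/(1+\eps)\ge t-2\eps$.

(b) Sum the inequalities $y_i\le\min\{1+\eps,(t+\eps)/|x_i|\}\le1-\psi(x_i)+\eps/t$ and use $e^Ty\ge n-\kappa-\eps$.

(c) If $y_i\le\eps$, then $|x_iy_i|\le t/2$, so $\alpha_i=\beta_i=0$ and \eqref{eq:ky} gives $\zeta_i\le\eps$.
Hence $\zeta\le\eps e$, and $\alpha_i\ne0$ implies $y_i>0$ and $\alpha_ix_i>0$.
By \eqref{eq:ky} we have $\alpha_ix_i\le\nu+2\eps$ for all $i$.
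As $|\gamma_i|x_i^2=\alpha_ix_i\,|x_iy_i|$, this yields
\begin{equation}\label{eq:omega}
\omega\le(t+\eps)(\nu+2\eps).
\end{equation}
If $|x_j|>t+3\eps$, then $y_j<1-\eps$ and $\beta_j=0$.
Thus $|\gamma_j|x_j^2\ge(t-\eps)\alpha_jx_j\ge(t-\eps)(\nu-\eps)$, and the claim follows from \eqref{eq:omega}.

(d) By \eqref{eq:omega} we have $\nu>\eps$.
Thus $e^Ty\le n-\kappa+\eps$, and by \eqref{eq:ky} each $i$ satisfies $\beta_i>0$ or $\alpha_i\ne0$.
Therefore $y_i\ge\min\{1-\eps,(t-\eps)/|x_i|\}\ge1-\psi(x_i)-\eps/t$.
The opposite bound was shown in (b), and summation gives the last claim.
\end{proof}

The following convention keeps track of the tolerance.
In each hardness proof we fix a number $\Lambda\ge\max\{n,1/t\}$.
We write $a\lesssim b$ if $a\le b+\Lambda^{C'}\eps$ for an absolute constant $C'$, which may grow from line to line, and $a\approx b$ if $a\lesssim b\lesssim a$.
We assume
\begin{equation}\label{eq:tol}
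\eps\le\Lambda^{-C},
\end{equation}
where the absolute constant $C$ exceeds each of the finitely many exponents $C'$ by at least $10$.
For exact KKT points the two symbols mean $\le$ and $=$.

The class CLS of search problems was introduced in \cite{DP} and equals $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}.
Under cryptographic assumptions, CLS-hard problems have no polynomial time algorithm \cite{HY}.
We use two facts about this class.
The first is a special case of \cite[Theorem 5.1]{FGHS1}.
The second follows from \cite[Theorem 1]{GH} by taking $-Q$ to be the payoff matrix.

\begin{theorem}[\cite{FGHS1,GH}]\label{thm:known}\leavevmode
\begin{enumerate}
\item The following problem is in CLS. Given a nonempty polytope $D$ by linear inequalities, a polynomial $\Phi$ of degree at most four and $\eps'>0$, find $u\in D$ and a vector $v$ in the normal cone of $D$ at $u$ with $\vn{\nabla\Phi(u)+v}\le\eps'$.
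\item The following problem is CLS-hard. Given a symmetric matrix $Q\in[-1,1]^{N\times N}$ and $\delta\in(0,1]$, find
\begin{equation}\label{eq:simplex}
z\in\Delta\quad\text{with}\quad(Qz)_i\ge z^TQz-\delta\quad\forall i=1,\dots,N.
\end{equation}
\end{enumerate}
\end{theorem}

\section{Complexity for a Given Regularization Parameter}\label{sec:fixed}

In this section $X=\R^n$, and $t$ is part of the input.
We prove an upper bound and a matching lower bound for KKT points, and then turn to local minima.
Let $Y:=\{y\mid0\le y\le e,\ e^Ty\ge n-\kappa\}$.

\subsection{An Upper Bound for KKT Points}

The feasible set of $\NLP(t)$ is neither bounded nor polyhedral.
A quadratic penalty removes both obstacles, because points and multipliers can be bounded in advance.

\begin{proposition}\label{prop:member}
For $X=\R^n$ and $\eps>0$, computing an $\eps$-KKT point of $\NLP(t)$ with its multipliers is in CLS.
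\end{proposition}

\begin{proof}
Put $R_0=(\vn q_1+2)/\sigma$, $R=R_0+1$, $\rho=R^2/(t\eps)$ and $\eps'=\eps/(2nR)$.
We apply Theorem \ref{thm:known}(a) to
\[
\Phi(x,y,w)=f(x)+\tfrac\rho2\vn{x\circ y-w}^2,\qquad D=[-R,R]^n\times Y\times[-t,t]^n.
\]
Let $(x,y,w)$ be a solution with normal vector $(v_x,v_y,v_w)$, and let $\tilde\alpha=\rho(x\circ y-w)$.
Then $\nabla\Phi=(\nabla f(x)+\tilde\alpha\circ y,\ \tilde\alpha\circ x,\ -\tilde\alpha)$.
The last block shows that $|\tilde\alpha_i|>\eps'$ implies $w_i=t\sgn\tilde\alpha_i$.
Hence $\tilde\alpha_ix_iy_i\ge\tilde\alpha_iw_i\ge t|\tilde\alpha_i|-2\eps'$ for all $i$.
Multiplying the first block by $x$ and using $v_x^Tx\ge0$, we obtain
\[
\sigma\vn x^2+t\vn{\tilde\alpha}_1\le(\vn q_1+1)\vn x+1.
\]
Thus $\vn x\le R_0$ and $t\vn{\tilde\alpha}_1\le R_0^2$, which gives $v_x=0$ and $\vn{x\circ y-w}_\infty\le\eps$.
Write $v_y=\beta-\zeta-\nu e$ with multipliers of the active constraints of $Y$.
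Set $\alpha_i=\tilde\alpha_i$ if $|\tilde\alpha_i|>\eps'$, and $\alpha_i=0$ otherwise.
The residuals in \eqref{eq:kx} and \eqref{eq:ky} are at most $(1+R)\eps'\le\eps$, so $(x,y)$ is an $\eps$-KKT point.
\end{proof}

\subsection{CLS-Completeness}

For the lower bound we choose $f$ such that its curvature almost cancels that of the hyperbolas $x_iy_i=t$.
What is left is an arbitrary quadratic form.
Encoding a quadratic program in a Taylor expansion is also the approach of \cite{LMTYZ} to market equilibria.

Let $\kappa=1$ and $n=N+1$, and number the variables $x_0,\dots,x_N$.
Let $Q\in[-1,1]^{N\times N}$ be symmetric and
\[
0<\eta\le\frac1{8N},\qquad0<t\le\frac\eta{100},\qquad b:=1+\frac{t^3}2,\qquad c:=-\Big(\frac{t^2}{1-t}+\frac{t^2}2\Big)e_1\in\R^N.
\]
With $s_i:=x_i/t-1$ for $i=1,\dots,N$ we define
\begin{equation}\label{eq:f}
f(x):=\tfrac12(x_0-b)^2+t^2\Big(\tfrac12s^T(\Id+\eta Q)s-\tfrac12e^Ts+c^Ts\Big).
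\end{equation}
The Hessian satisfies $\vn{H-\Id}\le\eta N$.
The small corrections $b-1$ and $c$ are needed only in Section \ref{sec:local}.
The cancellation is expressed by the missing linear term in $(1+a)^2(\frac12-a)=\frac12-\frac32a^2-a^3$.
For $i\ge1$ it gives
\begin{equation}\label{eq:r}
-x_i^2\,\frac{\partial f}{\partial x_i}(x)=t^3\big(\tfrac12-r_i(s)\big),\qquad
r_i(s):=\tfrac32s_i^2+s_i^3+(1+s_i)^2\big(\eta(Qs)_i+c_i\big).
\end{equation}
We take $\Lambda=1/t$.
The next lemma locates all approximate KKT points.

\begin{lemma}\label{lem:gadget}
Let $(x,y)$ be an $\eps$-KKT point of $\NLP(t)$ for \eqref{eq:f}, let \eqref{eq:tol} hold and put $\tau:=\frac12-\omega/t^3$. Then:
\begin{enumerate}
\item $s_i\gtrsim0$ for all $i\ge1$, $\ 0.9t\le\sum_i\max\{s_i,0\}\le1.1t$, and $|x_0-1|\le5t$.
\item $y_i\approx t/x_i$ for all $i\ge0$, $\ \sum_i\frac{s_i}{1+s_i}\approx t/x_0$, and $(b-x_0)x_0^2\approx t^3(\frac12-\tau)$.
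\item $r_i(s)\gtrsim\tau$ for all $i\ge1$, and $r_i(s)\approx\tau$ if $s_i>3\eps/t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:kx},
\[
|\gamma_0-b+x_0|\le\eps,\qquad|\gamma_i/t-\tfrac12+s_i|\le D:=\tfrac18\vn s_\infty+\tfrac1{16}\quad(i\ge1).
\]
We compare this with Lemma \ref{lem:kkt}(a).
The first inequality yields $t-2\eps\le x_0\le2$.
If $s_i>\frac12+D$, then $\gamma_i<0<x_i$, which is impossible.
If $s_i<\frac12-D$, then $\gamma_i>0$ and so $s_i\ge-2\eps/t$.
Thus $\vn s_\infty\le\frac12+D$, which implies $\vn s_\infty<1$ and $D<\frac3{16}$.
Consequently $s_i\ge-2\eps/t$, $x_i\le2t$ and $0\le\gamma_i\le t$ for all $i\ge1$, and $\gamma_0\ge0$.
All parts of Lemma \ref{lem:kkt} now apply, with $\psi(x_0)\approx1-t/x_0$ and $\psi(x_i)\approx s_i/(1+s_i)$.

Lemma \ref{lem:kkt}(b) reads $\sum_i s_i/(1+s_i)\lesssim t/x_0$.
If $\omega\le6\eps$, then $\gamma\approx0$, so $x_0\approx b$ and $s_1\gtrsim\frac5{16}$, which contradicts this inequality.
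Hence Lemma \ref{lem:kkt}(d) gives the first two relations in (b).
Since $t/x_0\ge t/2$, some $s_j$ is at least $t/(4N)$, and Lemma \ref{lem:kkt}(c) shows $\omega\approx\gamma_jx_j^2\le4t^3$.
From $\gamma_0x_0^2\le\omega$ and $x_0\gtrsim t$ we get $\gamma_0\lesssim4t$, and thus $|x_0-1|\le5t$.
Now $t/x_0\in[0.99t,1.01t]$, which proves the rest of (a).
The last relation in (b) and part (c) follow from Lemma \ref{lem:kkt}(c), the definition of $\omega$ and \eqref{eq:r}.
\end{proof}

\begin{theorem}[Complexity of KKT points]\label{thm:cls}
For $X=\R^n$ and $\eps>0$, computing an $\eps$-KKT point of $\NLP(t)$ is CLS-complete.
For every fixed rational $\vartheta\in(0,\frac18]$ this remains true for $\kappa=1$ and $\vn{H-\Id}\le\vartheta$.
\end{theorem}

\begin{proof}
Membership is Proposition \ref{prop:member}.
Given an instance $(Q,\delta)$ of \eqref{eq:simplex}, take \eqref{eq:f} with $\eta=\vartheta/N$, $t=\eta\delta/100$ and $\eps=t^C$.
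For an $\eps$-KKT point let $s^+$ be the positive part of $s$, and let $z:=s^+/e^Ts^+\in\Delta$.
Lemma \ref{lem:gadget}(a) and \eqref{eq:r} give $s^+\approx s$ and $|r_i(s)-\eta(Qs)_i|\le5t^2$.
Indices with $s_i\le3\eps/t$ have $z_i\approx0$.
Hence Lemma \ref{lem:gadget}(c) yields
\[
\eta(Qs^+)_i\gtrsim\tau-5t^2\quad\forall i,\qquad\eta\,z^TQs^+\lesssim\tau+5t^2.
\]
Subtracting and dividing by $\eta\,e^Ts^+\ge0.9\eta t$, we find $z^TQz-(Qz)_i\lesssim\delta/9$.
Since $\delta\ge t$, the vector $z$ solves \eqref{eq:simplex}.
\end{proof}

\begin{remark}\label{rem:warm}
A warm start does not help on these instances.
The unconstrained minimizer of \eqref{eq:f} satisfies $\vn s_\infty<1$.
Together with $y=e-e_0$ it therefore solves $\NLP(t')$ globally for all $t'\ge2t$.
If the parameter is at least halved in each step, all steps before the hard one thus amount to a single linear system.
\end{remark}

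\subsection{NP-Hardness of Local Minima}\label{sec:local}

The points constructed in \cite[Theorem 4.3]{BS} are local minima of $\NLP(t)$.
These are hard to find even at inverse polynomial accuracy.
Following Ahmadi and Zhang \cite{AZ}, we use a Motzkin--Straus matrix with a half-integer threshold to decide whether a distinguished point is a local minimum.
The diagonal weight $\frac12$ is taken from Bomze \cite{Bom}.
The additional difficulty here is that this point must be exactly degenerate, and that the curved constraints must not create further local minima next to it.

\begin{theorem}[Complexity of local minima]\label{thm:np}
Fix a rational $\vartheta\in(0,\frac18]$ and consider instances with $X=\R^n$, $\kappa=1$ and $\vn{H-\Id}\le\vartheta$.
Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a point within distance $t/3$ of some local minimum $(x,y)$ of $\NLP(t)$ in time polynomial in the encoding length and in $1/t$.
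\end{theorem}

\begin{proof}
Let a graph on the vertices $2,\dots,N$ with adjacency matrix $A$ and an integer $1\le k<N$ be given.
Take \eqref{eq:f} with
\[
Q=\begin{pmatrix}0&0\\0&A+\frac12\Id-\frac1{2k-1}ee^T\end{pmatrix},\qquad\eta=\frac\vartheta N,\qquad t=\frac\eta{100N^2}.
\]
Local minima exist because $f$ is coercive.
We show that each of them has $y_1=1$ if the graph has an independent set of size $k$, and $y_1=1-t$ otherwise.
This proves the theorem, since the independent set problem is NP-complete and $1/t$ is polynomial in $N$.

Let $(x,y)$ be a local minimum.
Standard MFCQ holds there.
Indeed, multipliers satisfying Definition \ref{def:kkt} with $\eps=0$ and without the term $\nabla f$ have $\alpha\circ y=0$ and hence $\alpha=0$, and then $(\beta,\zeta,\nu)=0$ because $Y$ has interior points.
So $(x,y)$ is a KKT point, and Lemma \ref{lem:gadget} holds with $\eps=0$.

We first derive a second order condition.
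Let $v\in\R^N$ satisfy $e^Tv=0$, $r_i(s)=\tau$ on $\supp(v)$, and $v_i\ge0$ whenever $s_i=0$.
Keep $(x_0,y_0)$ fixed and put $y_i(\theta)=y_i-\theta v_i$ and $x_i(\theta)=t/y_i(\theta)$ for $i\ge1$.
This curve is feasible for small $\theta\ge0$.
We have $d_i:=x_i'(0)=v_ix_i^2/t$ and $x_i''(0)=2d_i^2/x_i$.
By \eqref{eq:r} the first derivative of $f$ along the curve vanishes at $0$.
The second derivative is $d^T(\Id+\eta Q)d-\sum_i2\gamma_id_i^2/x_i$, where
\[
\frac{2\gamma_i}{x_i}=\frac{1-2s_i-2\eta(Qs)_i-2c_i}{1+s_i}\ge1-4t.
\]
Local optimality therefore implies
\begin{equation}\label{eq:second}
\eta\,d^TQd+4t\vn d^2\ge0.
\end{equation}

Let $U:=\{i\ge2\mid s_i>0\}$ and $R:=\sum_{i\ge2}s_i$.
If $i,j\in U$ were adjacent, then $v=e_i-e_j$ would give $d_i,-d_j\in[t,1.01t]$ and $d^TQd\le\frac12\vn d^2+2d_id_j\le-0.9t^2$, contradicting \eqref{eq:second}.
Thus $U$ is independent, and for $i\in U$ we have $(Qs)_i=\frac{s_i}2-\frac R{2k-1}$ and $|r_i(s)-\eta(Qs)_i|\le2tR$.
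If $R>0$, averaging $r_i(s)=\tau$ over $U$ gives
\[
|\tau-\eta\Theta R|\le2tR,\qquad\Theta:=\frac1{2|U|}-\frac1{2k-1}.
\]
By parity, $|\Theta|\ge1/(4N^2)$, that is, $\eta|\Theta|\ge25t$. Hence
\begin{equation}\label{eq:gap}
R>0\quad\Longrightarrow\quad|\tau|\ge23tR\ \text{ and }\ \sgn\tau=\sgn\Theta.
\end{equation}

Suppose that $s_1=0$, so that $y_1=1$.
Then $R>0$ and $\tau\le r_1(s)=c_1<0$.
By \eqref{eq:gap} we have $\Theta<0$, so $U$ is an independent set with at least $k$ elements.

Now suppose that $s_1>0$, so that $\tau=r_1(s)$.
The function $r_1$ depends only on $s_1$.
By the choice of $c$ it vanishes at $\bar s:=t/(1-t)$, and its derivative has modulus at most $4t$ on $[0,1.1t]$.
Further, $\bar s/(1+\bar s)=t$.
Finally, $a\mapsto(b-a)a^2$ equals $t^3/2$ at $a=1$ and has derivative at most $-\frac12$ on $[1-5t,1+5t]$.
With Lemma \ref{lem:gadget}(b) these three observations give
\[
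|\tau|\le4t|s_1-\bar s|,\qquad|s_1-\bar s|\le2\big(t|x_0-1|+R\big),\qquad|x_0-1|\le2t^3|\tau|.
\]
It follows that $|\tau|\le9tR$, and \eqref{eq:gap} forces $R=0$.
Hence $\tau=0$, $s=\bar se_1$, $y_1=1-t$ and $r_i(s)=0$ for all $i$.
If $W$ were an independent set of size $k$, we could take $v=\sum_{i\in W}e_i-ke_1$ and would obtain
\[
d^TQd=t^2\Big(\frac k2-\frac{k^2}{2k-1}\Big)\le-\frac{t^2}4,\qquad4t\vn d^2\le12N^2t^3=0.12\,\eta t^2.
\]
This contradicts \eqref{eq:second}, so no such set exists.
\end{proof}

\section{Complexity for Small Regularization Parameters}\label{sec:small}

So far the objective function was tuned to one value of $t$.
The convergence theory in \cite{BS} fixes the problem and then lets $t$ tend to zero.
We now adopt this order, and we even assume that the limit $x^*$ is known.

\subsection{A Polynomial Time Algorithm under CC-LICQ}

Let $x^*$ be a local minimum of \eqref{eq:cc} satisfying CC-LICQ.
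Then $x^*$ is M-stationary with a unique multiplier $(\lambda^*,\mu^*,\gamma^*)$, and $\vn{x^*}_0<\kappa$ implies $\gamma^*=0$, see \cite[Proposition 2.4]{BS}.
Put $S=\supp(x^*)$ and $I_0=I_0(x^*)$.
In this subsection, the constants in $O(\cdot)$ are bounded by $2^{p(\ell)}$, where $\ell$ is the encoding length of $(f,g,h,x^*)$ and $p$ is a fixed polynomial.

The algorithm is built from the convex quadratic programs
\[
\QP(u,\xi):\qquad\min_x\ f(x)+\sum_{i\in S}\xi_ix_i\st x\in X,\quad-u_i\le x_i\le u_i\quad\forall i\in I_0.
\]
These can be solved exactly in polynomial time \cite{KTK}.
We denote the signed multiplier of the bounds on $x_i$ by $\gamma_i$.

\begin{lemma}\label{lem:qp}
There is an $L=O(1)$ such that, for $u>0$ and $\vn{(u,\xi)}_\infty\le1/L$, the solution and the multipliers of $\QP(u,\xi)$ are unique and $L$-Lipschitz continuous in $(u,\xi)$.
They tend to $x^*$ and $(\lambda^*,\mu^*,\gamma^*_{I_0})$ as $(u,\xi)\to0$.
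\end{lemma}

\begin{proof}
As $x^*$ is feasible, there is a unique solution $x$, and $f(x)-f(x^*)\le\vn\xi\vn{x-x^*}$.
M-stationarity gives $f(x)-f(x^*)\ge\frac\sigma2\vn{x-x^*}^2-\vn{\gamma^*}_1\vn u_\infty$.
Hence $x\to x^*$ as $(u,\xi)\to0$, and $I_g(x)\subseteq I_g(x^*)$ for a suitable $L=O(1)$.
Since $u>0$, at most one bound on each $x_i$ is active.
By CC-LICQ the active gradients are linearly independent, and the multipliers are unique.

For each possible active set, the KKT equations form a nonsingular linear system whose matrix is fixed and whose right-hand side is affine in $(u,\xi)$.
The primal-dual solution is thus a selection of finitely many affine maps, which have Lipschitz constants $O(1)$ by Cramer's rule.
It is locally bounded and has a closed graph, so it is continuous.
A continuous selection on a convex set is Lipschitz continuous with the largest of these constants.
Its limit at $0$ consists of $x^*$ and an M-stationary multiplier, which is unique.
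\end{proof}

The point of the next proof is that one index $j\in I_0$, chosen greedily, can receive the whole spare budget.
This raises $x_j^2$ by a relative amount of order $t$, but changes the multipliers only by $O(t^2)$.
The choice of $j$ therefore never has to be revised.

\begin{theorem}[Small parameters under CC-LICQ]\label{thm:licq}
Given a local minimum $x^*$ of \eqref{eq:cc} satisfying CC-LICQ, one can compute in polynomial time a number $T>0$ with the following property.
For every $t\in(0,T]$ the program $\NLP(t)$ has a local minimum $(x^t,y^t)$ with $x^t=x^*+O(t)$, and an $\eps$-KKT point within distance $\eps$ of it can be computed in time polynomial in $\ell$ and the encoding lengths of $t$ and $\eps>0$.
\end{theorem}

\begin{proof}
If $\gamma^*=0$, then $x^*$ minimizes $f$ on $X$.
With $y=\sum_{i\in I_0}e_i$ it is a global minimum and a KKT point of every $\NLP(t)$.
So let $\gamma^*\ne0$, and hence $|S|=\kappa$.
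The reciprocals of $\vn{\gamma^*}_\infty$ and of $|x_i^*|$, $i\in S$, are $O(1)$.
Thus all smallness requirements below hold for $t\le T:=2^{-p'(\ell)}$ with a fixed polynomial $p'$.

Solve $\QP(te,0)$ and choose $j\in I_0$ with maximal $|\gamma_j|$.
For $(w,\xi)\in\R\times\R^S$ with $\vn{(w,\xi)}_\infty\le t/2$, let $x$ and $\gamma$ belong to $\QP(te+we_j,\xi)$ and define
\[
\theta:=\sum_{i\in S}\frac t{|x_i|},\qquad\nu:=\frac{t|\gamma_j|}{(1-\theta)^2},\qquad
\Psi(w,\xi):=\Big(\frac{t\theta}{1-\theta},\ \Big(\frac{t\nu\sgn x_i}{x_i^2}\Big)_{i\in S}\Big).
\]
By Lemma \ref{lem:qp} we have $x=x^*+O(t)$ and $|\gamma_j|=\vn{\gamma^*}_\infty+O(t)$, and both $\Psi$ and its Lipschitz constant are $O(t^2)$.
Hence $\Psi$ maps the cube into the concentric cube of half the size and is a contraction with factor at most $\frac12$.
Its fixed point satisfies $(w,\xi)=O(t^2)$.

At the fixed point, set $y_i=t/|x_i|$ and $\gamma_i=\xi_i$ for $i\in S$, $y_j=1-\theta$, and $y_i=1$ for all other $i$.
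Then $e^Ty=n-\kappa$ and $t+w=t/y_j$, so $(x,y)$ is feasible.
Put $\alpha_i=\gamma_i/y_i$ and $\zeta=0$.
The KKT conditions of the quadratic program and the signs of the $\xi_i$ give \eqref{eq:kx} and the conditions on $\lambda$ and $\alpha$, all with $\eps=0$.
By construction $\alpha_ix_i=\nu>0$ for $i\in S\cup\{j\}$, and we set $\beta_i=0$ there.
For $i\in I_0\setminus\{j\}$, the choice of $j$ and Lemma \ref{lem:qp} give $|\gamma_i|\le|\gamma_j|+O(t^2)$.
Since $\theta\ge t/(2\vn{x^*}_\infty)$, it follows that
\[
\beta_i:=\nu-t|\gamma_i|\ge t\big(2\theta|\gamma_j|-O(t^2)\big)\ge t\theta|\gamma_j|>0.
\]
Thus $(x,y)$ is a KKT point.

Let $(d_x,d_y)\ne0$ be orthogonal to the gradients of all constraints with nonzero multipliers.
Then $(d_y)_i=0$ on $I_0\setminus\{j\}$, $(d_y)_i=-y_i(d_x)_i/x_i$ on $S$, and $e^Td_y=0$.
Hence $\vn{d_y}=O(t)\vn{d_x}$, and in particular $d_x\ne0$.
As $\alpha=O(1)$, the Hessian of the Lagrangian satisfies
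\[
d_x^THd_x+2\sum_i\alpha_i(d_x)_i(d_y)_i\ge(\sigma-O(t))\vn{d_x}^2>0.
\]
By the standard second order sufficient condition, $(x,y)$ is a strict local minimum.

The point $(x,y)$ and its multipliers are given by expressions that are $O(1/t)$-Lipschitz continuous in $(w,\xi)$.
Evaluating them within distance $\eps t^4$ of the fixed point changes them by $O(\eps t^3)$.
This preserves the signs of $\beta_i$, $\nu$ and $\alpha_i$, $i\in S$, while the remaining multipliers are exact for the quadratic program.
We thus obtain the required $\eps$-KKT point.
This accuracy is reached by a number of iterations of $\Psi$ proportional to $\log(1/(\eps t))$.
Each iterate is rounded with an error of at most $\eps t^4/4$, which keeps the encoding lengths polynomial.
\end{proof}

The instances of Section \ref{sec:fixed} satisfy CC-LICQ, so the threshold $T$ cannot be omitted.
In view of Remark \ref{rem:warm}, their regularized programs are easy for large parameters, hard for an intermediate one, and easy again for small ones.

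\subsection{Hardness for All Small Parameters under CC-MFCQ}

Under CC-MFCQ the multipliers of $\QP(u,\xi)$ can jump, and the greedy choice breaks down.
We exploit this by placing the hard instance in a polyhedral cone, which looks the same at every scale.
The curvature of the hyperbolas then turns $\NLP(t)$ into the maximization of a norm over a cross-section of the cone.

As a tool we need a version of \eqref{eq:simplex} of this form.
It is obtained from a polyhedral approximation of an ellipsoid in the spirit of Ben-Tal and Nemirovski \cite{BN}.
We use the sawtooth expansion of the square function due to Yarotsky \cite{Yar}, see also \cite{BHH}.

\begin{lemma}\label{lem:norm}
Given an instance of \eqref{eq:simplex}, one can compute in polynomial time a number $\delta'\in(0,1]$ and linear inequalities describing a nonempty polytope $P\subseteq\{p\in\R^M\mid e^Tp=0,\ \vn p\le1\}$ such that a solution of \eqref{eq:simplex} can be read off from every
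\begin{equation}\label{eq:norm}
p\in P\quad\text{with}\quad p^T(p'-p)\le\delta'\quad\forall p'\in P.
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta=\delta/(16N)$, $\delta'=\theta^2/11$ and $\varphi(z)=z^T(\Id+Q/N)z$, so that $0\le\varphi\le2$ on $\Delta$. Put
\[
E:=\{(z,w)\in\Delta\times[1,2]\mid\varphi(z)+w^2\le4\}.
\]
We first show that $z$ solves \eqref{eq:simplex} whenever $v=(z,w)\in E$ satisfies
\begin{equation}\label{eq:E}
v^T(v'-v)\le\theta^2\quad\forall v'\in E.
\end{equation}
The choice $v'=(z,\sqrt2)$ shows $w^2\ge\frac32$.
For $z'=z+\theta(e_i-z)$ we have $|\varphi(z')-\varphi(z)|\le8\theta\le\frac12$.
With $w'=(w^2+\varphi(z)-\varphi(z'))^{1/2}$, the point $v'=(z',w')$ therefore lies in $E$, and $\vn{v'-v}^2\le2\theta^2+16\theta^2$.
By \eqref{eq:E},
\[
2\theta\big(z^TQz-(Qz)_i\big)-4\theta^2\le z^TQz-z'^TQz'=N\big(\vn{v'}^2-\vn v^2\big)\le20N\theta^2,
\]
which gives \eqref{eq:simplex}.

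Next we approximate $E$.
On $[0,1]$ let $\chi(a)=a-a^2$ and $\tent(a)=\min\{2a,2-2a\}$.
Then $4\chi(a)=\tent(a)+\chi(\tent(a))$, and $a+\chi(a)$ is increasing.
By induction, $u_0\in[0,1]$ and $0\le u_k\le\tent(u_{k-1})$ for $k=1,\dots,J$ imply
\begin{equation}\label{eq:saw}
\chi(u_0)\ge\sum_{k=1}^J4^{-k}u_k+4^{-J}\chi(u_J),
\end{equation}
with equality if $u_k=\tent(u_{k-1})$ for all $k$.
The matrix $\Id+Q/N$ is diagonally dominant, so $\varphi$ is a nonnegative combination of the squares $z_i^2$ and $(z_i\pm z_j)^2$, $i\ne j$. Hence
\[
\varphi(z)+w^2=A(z,w)-\sum_la_l\,\chi(u_{l0}),
\]
where $A$ is affine, $a_l\ge0$, and each $u_{l0}$ is one of the expressions $z_i$, $z_i+z_j$, $(1+z_i-z_j)/2$ and $w/2$.
Choose the least $J\ge1$ with $4^{-J}\sum_la_l\le\delta'$.
Let $P_0$ be the polytope of all $(z,w,u)$ with $(z,w)\in\Delta\times[1,2]$ and
\[
0\le u_{lk}\le\tent(u_{l,k-1})\quad\forall l,\ k=1,\dots,J,\qquad A(z,w)-\sum_la_l\sum_{k=1}^J4^{-k}u_{lk}\le4.
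\]
By \eqref{eq:saw}, its projection to $(z,w)$ is contained in $E$ and contains all points of $E$ with $\varphi(z)+w^2\le4-\delta'$.
In particular it contains $(z,\max\{1,w-\delta'\})$ for every $(z,w)\in E$.

Finally, let $\xi$ be $\delta'$ divided by the dimension of $u$, and let
\[
P:=\big\{\tfrac14(z,w,\xi u,-z,-w,-\xi u)\mid(z,w,u)\in P_0\big\}.
\]
All $p\in P$ satisfy $e^Tp=0$ and $\vn p\le1$.
If \eqref{eq:norm} holds, then the corresponding $v=(z,w)$ satisfies $v^T(v'-v)\le8\delta'+\delta'$ for all $v'$ in the projection of $P_0$.
Passing to $v'\in E$ adds at most $2\delta'$, which proves \eqref{eq:E}.
\end{proof}

With this lemma we can prove our main result.
The variables are again numbered from $0$.

\begin{theorem}[Small parameters under CC-MFCQ]\label{thm:main}
There is an absolute constant $C$ with the following property.
Given an instance of the CLS-hard problem \eqref{eq:simplex}, one can construct in polynomial time a number $\eps_0>0$ and a problem \eqref{eq:cc} with $\kappa=1$, $f(x)=\frac12\vn{x-c}^2$ and affine inequality constraints such that:
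\begin{enumerate}
\item The point $x^*=e_0$ is the unique global minimum and the only M-stationary point. It satisfies CC-MFCQ and $\vn{x^*}_0=\kappa$.
\item For every $t\in(0,\frac1{20}]$ the program $\NLP(t)$ has a KKT point.
\item For every $t\in(0,\frac1{20}]$ and $\eps\le\eps_0t^C$, every $\eps$-KKT point of $\NLP(t)$ can be converted in polynomial time into a solution of \eqref{eq:simplex}.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $P\subseteq\R^M$ and $\delta'$ from Lemma \ref{lem:norm}.
Let $r=M+1$ and $n=M+2$, and write $x=(x_0,x')$ with $x'=(x_1,\dots,x_r)$, and likewise $\gamma=(\gamma_0,\gamma')$.
Put
\[
\rho:=\frac{\delta'}{120n},\qquad v(p):=(e+\rho p,\,0)\in\R^r,\qquad K:=\{ae+b\,v(p)\mid a\in\R,\ b\ge0,\ p\in P\}.
\]
For $x'=ae+b\,v(p)$ we have $a=x_r$, $b=\frac1M\sum_{i\le M}(x_i-a)$ and $\rho bp_i=x_i-a-b$.
Homogenizing the inequalities of the bounded set $P$ thus gives an integer matrix $B$ with $K=\{x'\mid Bx'\le0\}$.
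We add a zero row to $B$, so that $V(x'):=\max_j(Bx')_j\ge0$.
By Hoffman's error bound \cite{Hof}, in the quantitative form given by \cite[Theorem 10.5]{Schr}, the distance of $x'$ from $K$ in the maximum norm is at most $V(x')$ times $r$ times the largest absolute subdeterminant of $B$.
After multiplying $B$ by an integer of polynomial encoding length, we may therefore assume
\begin{equation}\label{eq:hoffman}
\min_{\hat x\in K}\vn{x'-\hat x}_\infty\le\frac{V(x')}{24n}\quad\forall x'\in\R^r.
\end{equation}
The problem is defined by
\[
X:=\{x\mid Bx'\le(x_0-1)e\},\qquad c:=(0,c'),\qquad c':=(1,\dots,1,\tfrac12).
\]
We use $\Lambda=n/(\rho t)$ and $\eps_0=(\rho/n)^C$, so that $\eps\le\eps_0t^C$ is condition \eqref{eq:tol}.
For a multiplier $\lambda$ we abbreviate $\pi:=B^T\lambda$ and $\bar\lambda:=e^T\lambda$.

\smallskip
(a) The zero row forces $x_0\ge1$, so the feasible set of \eqref{eq:cc} is the ray $\{x_0e_0\mid x_0\ge1\}$.
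For $x_0>1$ no constraint is active and $\partial f/\partial x_0\ne0$.
At $x^*$, the gradient of every inequality constraint has the entry $-1$ in position $0$, while $0\notin I_0(x^*)$.
This gives CC-MFCQ.

\smallskip
(b) A global minimum $(x,y)$ of $\NLP(t)$ exists, and it suffices to verify MFCQ there.
Consider multipliers as in Definition \ref{def:kkt} with $\eps=0$ and without the term $\nabla f$.
They satisfy $\gamma_0=\bar\lambda$ and $\pi+\gamma'=0$.
As $\pi^Tx'=\bar\lambda(x_0-1)\ge0$ and $\gamma'^Tx'\ge t\vn{\gamma'}_1$, we get $\gamma'=0$.
If $\gamma_0>0$, then $0<y_0<1$ and $\nu>0$.
Then \eqref{eq:ky} gives $\beta_i>0$ and $y_i=1$ for all $i\ge1$, which contradicts $e^Ty=n-1$.
Hence $\alpha=0$ and $\lambda=0$, and the other multipliers vanish because $Y$ has interior points.

\smallskip
(c) Let $(x,y)$ be an $\eps$-KKT point and $V=V(x')$.
By linear programming we compute a point $\hat x=ae+b\,v(p)\in K$ nearest to $x'$ in the maximum norm.
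We show in four steps that $b>0$ and that $p$ satisfies \eqref{eq:norm}.

\emph{Step 1: The point and its multipliers are bounded.}
We have $0\le V\le x_0-1+\eps$.
Lemma \ref{lem:kkt}(b) thus gives $\sum_{i\ge1}\psi(x_i)\lesssim t$, and so $\vn{x'}_\infty\le1.1t$.
Condition \eqref{eq:kx} reads
\begin{equation}\label{eq:stat}
|x_0+\gamma_0-\bar\lambda|\le\eps,\qquad\vn{x'-c'+\pi+\gamma'}_\infty\le\eps.
\end{equation}
Since $\gamma_0\ge0$, we have $\bar\lambda\ge\frac12$.
Approximate complementarity gives
\begin{equation}\label{eq:compl}
V\ge x_0-1-\eps,\qquad\pi^Tx'\ge\bar\lambda(x_0-1-\eps)\ge\bar\lambda(V-2\eps).
\end{equation}
Multiplying the second vector in \eqref{eq:stat} by $x'$ and using Lemma \ref{lem:kkt}(a), we obtain
\begin{equation}\label{eq:energy}
\bar\lambda(x_0-1-\eps)+(t-2\eps)\vn{\gamma'}_1\le3nt.
\end{equation}
Hence $x_0\le2+6nt$, and all parts of Lemma \ref{lem:kkt} apply.
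If $\omega>6\eps$, then $\sum_{i\ge1}\psi(x_i)\approx t/x_0$, so that $|x_j|>t+3\eps$ for some $j\ge1$.
By Lemma \ref{lem:kkt}(c) we thus have $\omega\le8t^2\vn{\gamma'}_1+6\eps$ in every case.
As $\gamma_0\le2\omega$, it follows that $\bar\lambda\le x_0+2+\vn{\gamma'}_1$.
Inserting this and $x_0-1-\eps\ge-2\eps$ into \eqref{eq:energy} yields $\vn{\gamma'}_1\le4n$.
Therefore $\vn\pi_1\le6n$ and $\bar\lambda,\omega\le\Lambda$.

\emph{Step 2: The vector $\pi$ is almost normal to $K$ at $\hat x$.}
Since $\lambda\ge0$, the vector $\pi$ lies in the polar cone of $K$.
By \eqref{eq:compl} and \eqref{eq:hoffman},
\[
V/2\lesssim\pi^Tx'\le\pi^T\hat x+V/4\le V/4.
\]
Hence $V\approx0$, $x_0\approx1$, $x'\approx\hat x$ and $\pi^T\hat x\approx0$.
Because $\pm e\in K$, we have $\pi^Te=0$, and thus
\begin{equation}\label{eq:polar}
b\,\pi^Tv(p)\approx0,\qquad\pi^Tv(p')=-\pi_r+\rho\sum_{i\le M}\pi_ip_i'\le0\quad\forall p'\in P.
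\end{equation}
The term containing $\rho$ has modulus at most $6n\rho\le\frac1{20}$.
In particular $\pi_r\ge-\frac1{20}$.

\emph{Step 3: We have $a\approx t$ and $t^2/(4n)<b\le t$.}
By \eqref{eq:stat},
\[
\gamma_r\approx\tfrac12-x_r-\pi_r\le0.65,\qquad\sum_{i\le M}\gamma_i\approx\sum_{i\le M}(1-x_i)+\pi_r\ge0.85M,
\]
where the sums start at $i=1$.
So $\gamma_l\ge0.84$ for some $1\le l\le M$, which implies $x_l\ge t-2\eps$ and
\begin{equation}\label{eq:omegalow}
\omega\ge0.84x_l^2\ge0.8t^2.
\end{equation}
Lemma \ref{lem:kkt}(d) now gives $\sum_{i\ge1}\psi(x_i)\approx t$.
Note that $\hat x_r=a$ and $a+b/2\le\hat x_i\le a+2b$ for $1\le i\le M$.

If $x_r>t+3\eps$, then $\omega\approx\gamma_rx_r^2\lesssim0.65x_l^2$ by Lemma \ref{lem:kkt}(a) and (c), contrary to \eqref{eq:omegalow}.
Hence $a\lesssim t$.
If $b\le t^2/(4n)$, then all components of $\hat x$ are within $t^2/(2n)$ of both $a\lesssim t$ and $\hat x_l\gtrsim t$.
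This would give $\sum_{i\ge1}\psi(x_i)\lesssim t/2$, which is impossible.
So $b>t^2/(4n)$, and \eqref{eq:polar} implies $\pi^Tv(p)\approx0$.
It follows that $\pi_r\lesssim\frac1{20}$ and $\gamma_r>0$.
Therefore $x_r\ge t-2\eps$ and $a\approx t$.
Finally, $a+b$ is the mean of $\hat x_1,\dots,\hat x_M$, so $a+b\lesssim1.1t$ and $b\le t$.

\emph{Step 4: The point $p$ satisfies \eqref{eq:norm}.}
For $1\le i\le M$, Step 3 shows $x_i\approx t+b+b\rho p_i$ and $x_i>t+3\eps$.
Hence $\gamma_i\approx\omega/x_i^2$, and \eqref{eq:stat} gives
\[
\pi_i\approx F(t+b+b\rho p_i),\qquad F(u):=1-u-\omega/u^2.
\]
We have $|F''|\le6\omega/t^4$ on $[t,\infty)$.
Moreover, \eqref{eq:omegalow} and $t\le\frac1{20}$ imply
\[
F'(t+b)\ge\frac\omega{4t^3}-1\ge\frac\omega{8t^3}.
\]
Let $p'\in P$.
From \eqref{eq:polar} and $\pi^Tv(p)\approx0$ we get $\sum_{i=1}^M\pi_i(p_i'-p_i)\lesssim0$.
We expand $F$ around $t+b$.
The constant term drops out because $e^T(p'-p)=0$, and we are left with
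\[
F'(t+b)\,b\rho\ p^T(p'-p)\lesssim\frac{3\omega b^2\rho^2}{t^4}\sum_{i=1}^Mp_i^2|p_i'-p_i|\le\frac{6\omega b^2\rho^2}{t^4}.
\]
Thus $p^T(p'-p)\lesssim48\rho b/t\le48\rho\le\delta'/2$.
Since $\delta'\ge1/\Lambda$, this proves \eqref{eq:norm}, and Lemma \ref{lem:norm} yields a solution of \eqref{eq:simplex}.
\end{proof}

These problems satisfy every assumption of \cite[Theorem 4.5]{BS}, so the KKT points of $\NLP(t)$ exist and converge to a point which is known in advance.
Nevertheless, unless all problems in CLS can be solved in polynomial time, no efficient algorithm computes even one of them to the stated accuracy.
This remains true if the algorithm may choose $t\in(0,\frac1{20}]$ itself.

\begin{remark}
The difficulty comes from the shape of the Scholtes-type relaxation.
The regularization in \cite{BKS} replaces $x_iy_i=0$ by $\min\{|x_i|,y_i\}\le t$.
For $t<1$ and $y^*=e-e_0$, every feasible point with $y$ close to $y^*$ then satisfies $|x_i|\le t$ for all $i\ge1$.
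Minimizing $f$ over $X$ subject to these bounds therefore gives, together with $y^*$, a local minimum of that regularized program.
On all our hard instances this takes one convex quadratic program.
\end{remark}

\section{Conclusion}

We studied the cost of one step of the Scholtes-type regularization for uniformly convex quadratic problems.
Without side constraints, approximate KKT points of the regularized programs are CLS-complete and local minima are NP-hard to approximate, even when the original problem is trivial.
For small parameters the answer depends on the constraint qualification.
CC-MFCQ ensures that the iterates exist and converge, but computing them can be CLS-hard for every small parameter.
Under CC-LICQ, which is a generic property of smooth problems \cite{LS1}, a greedy choice and a contraction compute them in polynomial time near a given local minimum.

These are worst-case results, and the CLS-hardness statements concern tolerances that may be exponentially small in the input length.
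They are thus compatible with the good numerical behaviour reported in \cite{BBCS}.
They show that a guarantee of efficiency at high accuracy needs assumptions beyond those of the existing convergence theory.

\end{document}
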